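# A short proof of the optimal convergence rate of the universal estimation error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal F$ be a bounded class with $\mathrm{fat}_\epsilon(\mathcal F)=O(\epsilon^{-p})$. We give an elementary, self-contained proof that its universal estimation error on $n$ data points is $O(n^{-1/2})$ for $p<2$, $O(n^{-1/2}\log n)$ for $p=2$, and $O(n^{-1/p})$ for $p>2$, with matching lower bounds for $p\neq2$. This is the main theorem of E and Wang, with a better dependence on the size of the class and one logarithm fewer at $p=2$. The proof applies one greedy lemma along nested random samples. It also gives a short proof of the logarithm-free entropy bounds of Rudelson and Vershynin.

## 1 Background

A learner receives independent data $Z_i=(X_i,Y_i)$, $1\le i\le n$, from an unknown distribution $\mu$ on a space $\Omega$. Write $\mu_n$ for their empirical measure. Given a hypothesis space $\mathcal H$ and a loss $L$, let $h^*$ and $\hat h$ minimize $\mathbb E_\mu L(h)$ and $\mathbb E_{\mu_n}L(h)$ over $\mathcal H$. The *excess loss class* is
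$$\mathcal F=\{L(h)-L(h^*):h\in\mathcal H\}.$$
Its member $\hat f=L(\hat h)-L(h^*)$ has $\mathbb E_{\mu_n}\hat f\le0$. So the estimation error $\mathbb E_\mu\hat f$ is at most
$$\|\mathbb E_{\mu_n}-\mathbb E_\mu\|_{\mathcal F}:=\sup_{f\in\mathcal F}|\mathbb E_{\mu_n}f-\mathbb E_\mu f|.$$
Following E and Wang [7], we call
$$U_n(\mathcal F)=\sup_\mu\ \mathbb E\,\|\mathbb E_{\mu_n}-\mathbb E_\mu\|_{\mathcal F}$$
the *universal estimation error*.

The main result of [7] (Theorems 3.2 and 4.1 there) determines the rate of $U_n$ when the fat-shattering dimension grows polynomially. We prove its upper bound in Theorem 3.3 and its lower bound in Theorem 4.1. The delicate point is to reach $n^{-1/p}$ with no logarithmic factor. This is settled by Lemma 3.1 and Theorem 3.2. We also prove the standard steps, so no cited result is used in the argument.

From now on, $\mathcal F$ is any nonempty class of functions from $\Omega$ to $[-1,1]$, which is the normalization of [7]. As usual, suprema under expectations are assumed measurable. This matters only in Lemma 2.1.

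## 2 Preliminaries

We write $\log$ for the logarithm to base 2 and $\ln$ for the natural one. The constant $C_p$ depends only on $p$ and may change from line to line.

### 2.1 Rademacher average

Fix the data and let $r_1,\dots,r_n$ be independent uniform signs. Put
$$X_r(f)=\frac1n\sum_{i=1}^n r_if(Z_i),\qquad R(\mathcal F/\mu_n)=\mathbb E_r\sup_{f\in\mathcal F}|X_r(f)|.$$
The classical symmetrization argument reduces the estimation error to this average.

**Lemma 2.1** *For every $\mu$, we have $\mathbb E\|\mathbb E_{\mu_n}-\mathbb E_\mu\|_{\mathcal F}\le2\,\mathbb E R(\mathcal F/\mu_n)$.*

*Proof* Let $(Z_i')$ be an independent copy of the data. By Jensen's inequality, the left side is at most $\mathbb E\sup_f|\frac1n\sum_i(f(Z_i)-f(Z_i'))|$. Exchanging $Z_i$ with $Z_i'$ preserves the joint law, so we may multiply the $i$-th summand by $r_i$. Now apply the triangle inequality. □

### 2.2 Covering number and fat-shattering dimension

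**Definition 2.2** The *covering number* $\mathbb N(\epsilon,\mathcal F,L_2(\nu))$ is the least number of closed $L_2(\nu)$-balls of radius $\epsilon$, centered in $\mathcal F$, whose union contains $\mathcal F$. Its logarithm is the *entropy*.

**Definition 2.3** A class $B$ *$\epsilon$-shatters* a finite set $T\subset\Omega$ *with witness* $s:T\to\mathbb R$ if, for every $I\subset T$, some $f\in B$ satisfies
$$f\ge s+\epsilon\ \text{ on } I,\qquad f\le s-\epsilon\ \text{ on } T\setminus I.$$
The *fat-shattering dimension* $\mathrm{fat}_\epsilon(\mathcal F)$ is the supremum of the sizes of the sets that $\mathcal F$ $\epsilon$-shatters with some witness.

Every nonempty class shatters the empty set. The dimension is nonincreasing in $\epsilon$ and vanishes for $\epsilon>1$. Hence the condition $\mathrm{fat}_\epsilon(\mathcal F)=O(\epsilon^{-p})$ as $\epsilon\to0$ means that, for some $\gamma\ge1$, we have $\mathrm{fat}_\epsilon(\mathcal F)\le\gamma\epsilon^{-p}$ for all $\epsilon>0$.

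### 2.3 Maximal inequality

We need only the familiar bound for a finite class; see [8].

**Lemma 2.4** *If $V$ is a finite nonempty set of functions of $L_2(\mu_n)$-norm at most $a$, then*
$$\mathbb E_r\max_{v\in V}|X_r(v)|\le a\sqrt{2\ln(2|V|)/n}.$$

*Proof* For $\theta>0$, the inequality $\cosh x\le e^{x^2/2}$ gives $\mathbb E_re^{\pm\theta X_r(v)}\le e^{\theta^2a^2/(2n)}$. Summing over $v$ and both signs, and using Jensen's inequality, we get
$$\theta\,\mathbb E_r\max_{v\in V}|X_r(v)|\le\ln(2|V|)+\theta^2a^2/(2n).$$
Divide by $\theta$ and optimize. □

Dudley's chaining [5] turns this lemma and an entropy bound into a convergence rate, so the difficulty lies in the entropy bound. E and Wang, following Mendelson [9], quote one with an extra squared logarithm. For $p>2$, the resulting sum in [7, (3.10)] contributes $n^{-1/p}\log n$, so that calculation falls a logarithm short of the stated rate. The sharper entropy bound of Mendelson and Vershynin [10] still leaves a factor $\sqrt{\log n}$. The recent covering bounds of Aiyer et al. [1] and of Alon, Hanneke, Moran and Waknine [4] use the dimension at a single scale, and they also contain logarithms.

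The closest earlier work is that of Rudelson and Vershynin [12, Theorem 1.3 and Section 6]. They removed the logarithm, and theirs is the simplest earlier route to the full theorem that we know. They prove a separation lemma for a doubly exponential "tower" norm, build separating trees, and count integer cells in coordinate convex hulls. They then transfer the resulting covering theorem to Lorentz spaces by random selection, and iterate entropy estimates between $L_q$ spaces as $q\to\infty$. Lemma 3.1 and Theorem 3.2 replace this whole development.

Several ideas in our proof are borrowed.

- The counting inequality (3.2) is Pajor's [11]. Versions with a margin appear in [2, 10].
- Lemma 3.1 is a greedy form of the halving argument of Alon, Hanneke, Holzman and Moran [3] for partial concept classes. Such classes are used to narrow the range of a real-valued class in [1, 4].
- Separating a finite family by random points is due to Dudley [6].
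- Choosing a separation level for each pair of functions, and summing dimensions over scales, both occur in [12].

What we add is to narrow the range *while halving the sample*, at a cost linear in the sample size. All the sampling costs can then be absorbed at once.

## 3 Upper bound

For a finite class $A$ and a finite set $S\subset\Omega$, write
$$\operatorname{diam}_S(A)=\max\{|f(z)-g(z)|:f,g\in A,\ z\in S\}.$$
The first lemma cuts this diameter by a quarter while keeping many of the functions.

**Lemma 3.1** *Let $A\subset\mathcal F$ be finite and nonempty, let $S$ have at most $m$ points, and let $\rho>0$ and $t\ge1$. If $\operatorname{diam}_S(A)\le4\rho$, then some nonempty $B\subset A$ satisfies $\operatorname{diam}_S(B)\le3\rho$ and*
$$\log\frac{|A|}{|B|}\le t^2\,\mathrm{fat}_\rho(\mathcal F)+4t2^{-t}m.$$

*Proof* Put $\lambda=2^{-t}\le\frac12$ and $d=\mathrm{fat}_\rho(\mathcal F)$, which we may assume finite. Choose $s:S\to\mathbb R$ with $|f-s|\le2\rho$ on $S$ for all $f\in A$. For $B\subset A$, let $\sigma(B)$ be the number of subsets of $S$ that $B$ $\rho$-shatters with this fixed witness $s$. Then $\sigma(A)\le\sum_{k\le d}\binom mk\le\lambda^{-d}(1+\lambda)^m$, so
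$$\log\sigma(A)\le td+2\lambda m.\tag{3.1}$$

For $z\in S$, consider the functions whose value lies in the top or the bottom quarter of $[s(z)-2\rho,\,s(z)+2\rho]$:
$$B_z^+=\{f\in B:f(z)\ge s(z)+\rho\},\qquad B_z^-=\{f\in B:f(z)\le s(z)-\rho\}.$$
A set shattered by either of these classes omits $z$ and is shattered by $B$. If $T$ is shattered by both, then $B$ also shatters $T\cup\{z\}$. Therefore
$$\sigma(B_z^+)+\sigma(B_z^-)\le\sigma(B).\tag{3.2}$$

Start with $B=A$ and visit each $z\in S$ once, acting as follows.

(a) If one of $B_z^\pm$ has at most $\lambda|B|$ elements, delete that one from $B$.

(b) Otherwise, replace $B$ by one of $B_z^\pm$ with the smaller value of $\sigma$.

The class $B$ stays nonempty. Either step empties an outer quarter at $z$, so at the end $\operatorname{diam}_S(B)\le3\rho$.

A step (a) lowers $\log|B|$ by at most $-\log(1-\lambda)\le2\lambda$. A step (b) lowers it by at most $t$, and by (3.2) it divides $\sigma(B)$ by at least 2. Since $\sigma(B)$ never increases and is always at least 1, there are at most $\log\sigma(A)$ steps (b). By (3.1), the total loss is at most
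$$2\lambda m+t(td+2\lambda m)\le t^2d+4t\lambda m.\qquad\square$$

We now apply the lemma at successively finer scales, until a separated family has been reduced to one function.

**Theorem 3.2** *Let $\nu$ be a finitely supported probability measure, let $\epsilon>0$, and put $\rho_j=(4/3)^j\epsilon/13$. Then*
$$\log\mathbb N(\epsilon,\mathcal F,L_2(\nu))\le8\sum_{j\ge0}(j+5)^2\,\mathrm{fat}_{\rho_j}(\mathcal F).\tag{3.3}$$

*Proof* Let $A\subset\mathcal F$ be a finite family whose pairwise $L_2(\nu)$-distances exceed $\epsilon$. It suffices to bound $\ell=\log|A|$ by the right side of (3.3), because a largest such family is an $\epsilon$-cover. We may assume $\ell\ge1$.

*Each pair is separated at some scale.* For distinct $f,g\in A$, there is a $j\ge0$ with
$$\nu(|f-g|>3\rho_j)\ge2^{-j}.\tag{3.4}$$
Indeed, $4\rho_j=3\rho_{j+1}$, so the intervals $(3\rho_j,4\rho_j]$ partition $(3\rho_0,\infty)$. If (3.4) failed for every $j$, we would have
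$$\|f-g\|_{L_2(\nu)}^2\le9\rho_0^2+\sum_{j\ge0}16\rho_j^2\,2^{-j}=153\rho_0^2<\epsilon^2.$$

*Nested samples detect all the separations.* Let $M=\lceil2\ell\rceil\le3\ell$. Draw $z_1,z_2,\dots$ independently from $\nu$, and put $S_j=\{z_1,\dots,z_{2^jM}\}$. For each pair $f\ne g$, fix a $j$ satisfying (3.4). The probability that $S_j$ misses the set in (3.4) is at most
$$(1-2^{-j})^{2^jM}\le e^{-M}\le|A|^{-2}.$$
There are fewer than $|A|^2$ pairs. So we can fix the sample in such a way that
$$\text{every pair } f\ne g \text{ in } A \text{ has } \operatorname{diam}_{S_j}(\{f,g\})>3\rho_j \text{ for some } j.\tag{3.5}$$

*Descent through the scales.* We construct nonempty classes $A_0\subset A_1\subset\dots\subset A$ with $\operatorname{diam}_{S_j}(A_j)\le3\rho_j$ for all $j$. Take $J$ so large that $A$ has diameter at most $3\rho_J$ on the support of $\nu$, and put $A_j=A$ for $j\ge J$.

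Suppose $j<J$ and $A_{j+1}$ has been constructed. Its diameter on $S_j\subset S_{j+1}$ is at most $3\rho_{j+1}=4\rho_j$. Lemma 3.1, with $m=2^jM$ and $t=2j+10$, supplies $A_j\subset A_{j+1}$ with the required diameter and
$$\log\frac{|A_{j+1}|}{|A_j|}\le4(j+5)^2\,\mathrm{fat}_{\rho_j}(\mathcal F)+\frac{(j+5)2^{-j}}{128}\,M.$$

By (3.5), the class $A_0$ has only one element. Summing over $j<J$, and using $\sum_{j\ge0}(j+5)2^{-j}=12$ and $M\le3\ell$, we obtain
$$\ell\le4\sum_{j\ge0}(j+5)^2\,\mathrm{fat}_{\rho_j}(\mathcal F)+\frac9{32}\,\ell.$$
The last term is less than $\ell/2$, and (3.3) follows. □

No logarithm of $1/\epsilon$ appears because the parameter $t$ depends only on the number $j$ of scales that remain. The main theorem now follows by ordinary chaining.

**Theorem 3.3** *Let $p>0$ and $\gamma\ge1$, and suppose that $\mathrm{fat}_\epsilon(\mathcal F)\le\gamma\epsilon^{-p}$ for all $\epsilon>0$. Then every empirical measure $\mu_n$ satisfies*
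$$R(\mathcal F/\mu_n)\le C_p\begin{cases}(\gamma/n)^{1/2}&\text{if }0<p<2,\\(\gamma/n)^{1/2}\log(2n)&\text{if }p=2,\\(\gamma/n)^{1/p}&\text{if }p>2.\end{cases}\tag{3.6}$$
*The same bounds hold for $U_n(\mathcal F)$.*

*Proof* Since $\sum_j(j+5)^2(3/4)^{jp}<\infty$, Theorem 3.2 gives
$$\log\mathbb N(\epsilon,\mathcal F,L_2(\mu_n))\le C_p\gamma\epsilon^{-p}.\tag{3.7}$$
As $R(\mathcal F/\mu_n)\le1$, we may assume $n\ge\gamma$. Put $K=\lfloor p^{-1}\log(n/\gamma)\rfloor\ge0$.

Let $\mathcal F_0=\{0\}$, and for $k\ge1$ let $\mathcal F_k$ be a smallest $2^{-k}$-cover of $\mathcal F$ in $L_2(\mu_n)$. For each $f\in\mathcal F$ and $k\ge0$, choose $f_k\in\mathcal F_k$ within distance $2^{-k}$ of $f$. Then
$$f=(f-f_K)+\sum_{k=1}^K(f_k-f_{k-1}).$$
By Cauchy–Schwarz, $|X_r(f-f_K)|\le2^{-K}\le2(\gamma/n)^{1/p}$. The increment $f_k-f_{k-1}$ has norm at most $3\cdot2^{-k}$ and ranges over at most $|\mathcal F_k||\mathcal F_{k-1}|$ functions. By (3.7) and $\gamma\ge1$, we have $\ln(2|\mathcal F_k||\mathcal F_{k-1}|)\le C_p\gamma2^{kp}$. Lemma 2.4 therefore yields
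$$R(\mathcal F/\mu_n)\le2(\gamma/n)^{1/p}+C_p(\gamma/n)^{1/2}\sum_{k=1}^K2^{k(p/2-1)}.$$

For $p<2$, the sum is at most $C_p$, and $(\gamma/n)^{1/p}\le(\gamma/n)^{1/2}$. For $p=2$, it equals $K\le\log n$. For $p>2$, it is at most $C_p2^{K(p/2-1)}\le C_p(n/\gamma)^{1/2-1/p}$. This proves (3.6), and Lemma 2.1 transfers it to $U_n(\mathcal F)$. □

*Remark 3.4* In [7, Theorem 3.2], the three bounds are $C_p\gamma^{1/2}\log\gamma$ times $n^{-1/2}$, $n^{-1/2}\log^2n$ and $n^{-1/p}$, respectively. For $\gamma,n\ge2$, each follows from (3.6). For smaller values, the logarithms there must be read as $\log(2\gamma)$ and $\log(2n)$, and the bounds again follow from (3.6). Some such reading is necessary: the class of the two constants 0 and 1 satisfies the hypothesis for every $\gamma>1$ and has a positive Rademacher average.

## 4 Lower bound

As in [7], we use the uniform distribution on a shattered set, which depends on $n$. Taking $2n$ points lets us treat the estimation error and the Rademacher average together.

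**Theorem 4.1** *Let $p,\gamma,\epsilon_0>0$, and suppose that $\mathrm{fat}_\epsilon(\mathcal F)\ge\gamma\epsilon^{-p}$ for $0<\epsilon\le\epsilon_0$. Put $\epsilon_n=\min\{\epsilon_0,(\gamma/(2n))^{1/p}\}$. For every $n\ge1$, there is a distribution $\mu$ with*
$$\mathbb E\|\mathbb E_{\mu_n}-\mathbb E_\mu\|_{\mathcal F}\ge\epsilon_n,\qquad\mathbb ER(\mathcal F/\mu_n)\ge\epsilon_n/2.$$
*In particular, both quantities are at least $cn^{-1/p}$, with $c>0$ independent of $n$.*

*Proof* Let $\mu$ be uniform on an $\epsilon_n$-shattered set $S$ of $2n$ points. Given $w:S\to\mathbb R$, let $f,g\in\mathcal F$ be the functions that Definition 2.3 provides for $I=\{w>0\}$ and for its complement. Then $\sum_zw(z)(f(z)-g(z))\ge2\epsilon_n\sum_z|w(z)|$, so
$$\sup_{f\in\mathcal F}\Big|\sum_{z\in S}w(z)f(z)\Big|\ge\epsilon_n\sum_{z\in S}|w(z)|.\tag{4.1}$$

First take $w(z)=\mu_n(\{z\})-\mu(\{z\})$. The data miss at least half of $S$, so the negative part of $w$ has mass at least $1/2$. Since $\sum w=0$, we get $\sum|w|\ge1$, and (4.1) gives the first bound.

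Next take $w(z)=\frac1n\sum_{i:Z_i=z}r_i$. Now $\sum|w|$ is at least the fraction of indices $i$ for which $Z_i$ occurs only once. This fraction has expectation $(1-\frac1{2n})^{n-1}\ge\frac12$, which gives the second bound. □

Thus, for $p>2$, the rate in Theorem 3.3 is attained whenever the dimension has order $\epsilon^{-p}$.

For $p<2$, it is attained as soon as some $f\in\mathcal F$ takes two values $f(a)\ne f(b)$. Let $\mu$ be uniform on $\{a,b\}$ and put $W=\sum_ir_i$. Then $\mathbb E_{\mu_n}f-\mathbb E_\mu f$ has the law of $(f(a)-f(b))W/(2n)$. Since $\mathbb EW^2=n$ and $\mathbb EW^4\le3n^2$, Hölder's inequality gives $\mathbb E|W|\ge\sqrt{n/3}$. Hence $U_n(\mathcal F)\ge cn^{-1/2}$.

## 5 From the hypothesis class to the excess loss class

The dimension assumption may be placed on $\mathcal H$ instead of $\mathcal F$, with no change in the rate.

**Corollary 5.1** *Let $\mathcal H$ and its excess loss class $\mathcal F$ take values in $[-1,1]$, and let $\gamma,\Lambda\ge1$. Suppose that $L$ is $\Lambda$-Lipschitz in the prediction and that $\mathrm{fat}_\epsilon(\mathcal H)\le\gamma\epsilon^{-p}$ for all $\epsilon>0$. Then the conclusions of Theorem 3.3 hold with $\gamma\Lambda^p$ in place of $\gamma$.*

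*Proof* The map $h\mapsto L(h)-L(h^*)$ sends an $(\epsilon/\Lambda)$-cover of $\mathcal H$ to an $\epsilon$-cover of $\mathcal F$ in the empirical $L_2$ norms. Theorem 3.2, applied to $\mathcal H$, thus gives (3.7) with $\gamma\Lambda^p$. The proof of Theorem 3.3 uses the dimension assumption only through (3.7). □

## 6 Applications

### 6.1 VC classes

A $\{0,1\}$-valued class of VC dimension $V\ge1$ has $\mathrm{fat}_\epsilon\le V/\epsilon$. Theorem 3.3 with $p=1$ gives the classical bound $R(\mathcal F/\mu_n)\le C\sqrt{V/n}$, without the factor $\log V$ of [7, Section 6.1].

### 6.2 The Rudelson–Vershynin bounds

Let $D(\epsilon)$ be the supremum of $\log\mathbb N(\epsilon,\mathcal F,L_2(\nu))$ over finitely supported $\nu$. Take square roots in (3.3), use subadditivity of the square root, and integrate term by term. Since $\sum_j(j+5)(3/4)^j<\infty$, we get
$$\int_0^\infty\sqrt{D(\epsilon)}\,d\epsilon\le C\int_0^\infty\sqrt{\mathrm{fat}_\epsilon(\mathcal F)}\,d\epsilon$$
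with an absolute constant $C$.

Suppose next that, for some $a>1$, we have $\mathrm{fat}_{a\epsilon}(\mathcal F)\le\frac12\mathrm{fat}_\epsilon(\mathcal F)$ for all $\epsilon>0$. Then the dimensions in (3.3) decay geometrically, and
$$D(\epsilon)\le C(a)\,\mathrm{fat}_{\epsilon/13}(\mathcal F).$$

Lemma 3.1 and Theorem 3.2 never use the boundedness of $\mathcal F$, so both estimates hold for arbitrary real-valued classes. They are the nontrivial halves of Theorems 1.2 and 1.3 of [12].
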